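# Exact limits of near-super-activation in platypus channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large platypus channel has almost no quantum capacity, yet it carries half a qubit per use when paired with a large 50% erasure channel. We ask what rate a given helper channel can unlock, and which property of the helper decides it. Consider any finite-dimensional helper of zero quantum capacity that may be used without limit. As the platypus dimension $d$ grows, the assisted capacity converges to the solution $f$ of $2^{-f}+2^{-f/\eta}=1$, with $f=0$ if $\eta=0$. Here $\eta$ is the transmission probability of the best erasure channel that the helper can simulate. We evaluate $\eta$ for all zero-capacity qubit channels with a qubit environment. We also find the limiting super-additivity of quantum capacity for one platypus channel and one erasure channel of dimension $D$, provided $D/d\to\infty$. This includes a window in which the erasure channel has positive capacity. The converses hold for the regularized capacity and do not use the spin alignment conjecture.

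---

***Introduction.*** The quantum capacity $\mathcal Q$ of a channel is the highest rate at which it delivers qubits reliably. It equals the regularized coherent information [2], and it is not additive: two channels of zero capacity can have positive capacity together [3]. Super-additivity is usually proved by comparing one good code for the pair with converses for its two parts. This rarely reveals the capacity of the pair, which would require a converse for the very codes that break additivity.

The platypus channels $\mathcal M_{d+1}$ are a natural place to seek such a converse. Leditzky, Leung, Siddhu, Smith and Smolin [1,4] showed that $\mathcal Q(\mathcal M_{d+1})\le\log(1+1/\sqrt d)$. With a $d$-dimensional 50% erasure channel they nevertheless achieved a rate tending to $1/2$, and called this near-super-activation. They also found that many qubit channels give the qutrit platypus a small boost.

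Wu, Zhao and Ma [5] treated non-uniform platypus channels and multilevel damping helpers, with guaranteed rates up to $1/2$. Related constructions use private states [3,6,7]. In the other direction, the bound of Winter and Yang [8] caps the gain at one qubit, whatever the helper.

In these platypus results, small helpers amplify small channels and large helpers nearly super-activate large ones. What can a *fixed* helper, perhaps acting on one qubit, do for a large platypus channel if it may be used as often as we like?

The answer involves simulating one channel by arbitrarily many copies of another, a notion studied by Hastings [9]. The optimal fidelities of zero-capacity erasure and amplitude damping channels in this regime were recently found by Castro-Landolt, Ahmed and Smith [10]; see also [11]. We show that the corresponding quantity for an arbitrary zero-capacity helper determines a joint capacity.

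***Main results.*** First, we determine the large-$d$ capacity of $\mathcal M_{d+1}$ assisted by any fixed zero-capacity channel. It depends on the helper through a single number.

Second, we compute that number for every zero-capacity qubit channel with a qubit environment.

Third, we pair one platypus channel with one erasure channel whose dimension $D$ satisfies $D/d\to\infty$. We obtain the limiting gain on both sides of erasure probability $1/2$, and the crossover between them. Proofs are in the Supplementary information.

***Platypus channels and their helpers.*** All channels are finite-dimensional, and logarithms have base two. The input space of $\mathcal M_{d+1}$ is $\mathbb C|0\rangle\oplus R$ with $R=\mathbb C^d$, and its isometry is

$$G|0\rangle=\frac1{\sqrt d}\sum_{j=1}^d|j\rangle|j\rangle,\qquad G|v\rangle=|\!\perp\rangle|v\rangle\quad(v\in R).\tag{1}$$

Bob receives the first factor and learns which branch Alice used. Eve receives either a maximally mixed state or the content of $R$. We call $R$ the *shield*, because Alice can hide the branch from Eve by entangling $R$ with Bob.

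For a helper $\mathcal K$ of zero capacity, define

$$\mathcal Q_{\mathcal K}(\mathcal N)=\sup_n\mathcal Q(\mathcal N\otimes\mathcal K^{\otimes n}).$$

Write $\mathcal K\succeq\mathcal L$ if one use of $\mathcal L$ can be approximated arbitrarily well in diamond norm using copies of $\mathcal K$, local operations and forward classical communication. Let $\mathcal E_{\lambda,D}$ be the $D$-dimensional erasure channel with erasure probability $\lambda$. Its capacity is $\max\{(1-2\lambda)\log D,0\}$ [14]. The *residual transmissivity* of $\mathcal K$ is

$$\eta(\mathcal K)=\max\{p:\mathcal K\succeq\mathcal E_{1-p,2}\}.\tag{2}$$

It is at most $1/2$ when $\mathcal Q(\mathcal K)=0$. Finally, set $f(0)=0$, and for $\eta>0$ set

$$f(\eta)=\log\frac1r,\qquad\text{where } r\in(0,1)\text{ solves } r=(1-r)^\eta.\tag{3}$$

This function is continuous and strictly increasing.

***Near-super-activation by an arbitrary helper.***

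**Theorem 1.** *If $\mathcal Q(\mathcal K)=0$, then $\mathcal Q_{\mathcal K}(\mathcal M_{d+1})\ge f(\eta(\mathcal K))$ for every $d\ge2$, and*

$$\lim_{d\to\infty}\mathcal Q_{\mathcal K}(\mathcal M_{d+1})=f(\eta(\mathcal K)).\tag{4}$$

The helper need not be antidegradable or PPT, and we do not need to know why its capacity vanishes.

For the converse, imagine measuring each shield in a random basis. Bob can predict at most about a fraction $\eta$ of the outcome bits. In a code of positive rate, what he cannot predict reappears as growth of Eve's entropy when the shields are dephased. Dephasing does not change the maximally mixed state that she receives in branch $|0\rangle$. The growth therefore gives her a test for the branch.

To apply (4) to qubit helpers, recall that every qubit channel with a qubit environment is unitarily equivalent to one with isometry

$$V|0\rangle=\cos\alpha|00\rangle+\sin\alpha|11\rangle,\qquad V|1\rangle=\cos\beta|10\rangle+\sin\beta|01\rangle,\tag{5}$$

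where $0\le\alpha\le\beta\le\pi/2-\alpha$. Its capacity vanishes exactly when $\beta\ge\pi/4$ [13]. The point $\alpha=\beta=\pi/4$ is complete dephasing, which has $\eta=0$.

**Theorem 2.** *For the channel (5) with $\alpha<\pi/4\le\beta$,*

$$\eta=\frac12\Big(1+\frac{\cos2\beta}{\cos2\alpha}\Big).\tag{6}$$

The case $\alpha=0$ gives $\eta=1-\lambda$ for amplitude damping with loss $\lambda\ge1/2$, and hence for erasure. This case is due to [10]. For example, free use of a qubit channel that erases two thirds of its inputs gives the limiting rate $f(1/3)\approx0.551$.

***One platypus channel with one erasure channel.*** Let

$$\mathcal G=\mathcal Q(\mathcal M_{d+1}\otimes\mathcal E_{\lambda,D})-\mathcal Q(\mathcal E_{\lambda,D}).$$

Since $\mathcal Q(\mathcal M_{d+1})\to0$, the limit of $\mathcal G$ is the limiting amount of super-additivity.

**Theorem 3.** *Let $d\to\infty$ and $D/d\to\infty$.*

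*(a) For fixed $\lambda\ge1/2$, we have $\mathcal G\to f(1-\lambda)$.*

*(b) If $\lambda=\lambda(d)\le1/2$ and $(1-2\lambda)\log d\to c\in[0,\infty]$, then*

$$\mathcal G\to\log\frac{1+\sqrt{1+4^{1-c}}}{2}.\tag{7}$$

*In both cases the upper bound on $\limsup\mathcal G$ holds for arbitrary $D=D(d)\ge2$.*

In particular, the gain tends to zero for every fixed $\lambda<1/2$. The super-amplification found in [1] keeps a nonvanishing size only within $O(1/\log d)$ of $\lambda=1/2$. In that window, the input used in [1] gains $\frac12\log(1+4^{-c})$. At $c=0$ and $c=1$ this is $0.5$ and $0.161$, whereas (7) gives $0.694$ and $0.272$.

The improvement comes from sending labelled shields through the erasure channels in a superposition of all orders. When Eve misses a shield, she then cannot tell which platypus use it belonged to.

***Discussion.*** By Theorem 1, a fixed zero-capacity helper nearly super-activates the platypus family if and only if it simulates an erasure channel that sometimes succeeds. In this limit, no other property of the helper contributes.

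Every such helper also takes part in true super-activation. Indeed, [6] gives, for each $\lambda<1$, a PPT channel $\mathcal N$ with $\mathcal Q(\mathcal N\otimes\mathcal E_{\lambda,D})>0$ for some $D$. Hence $\mathcal Q(\mathcal N\otimes\mathcal K)\ge\frac1n\mathcal Q(\mathcal N\otimes\mathcal K^{\otimes n})>0$ for some $n$.

Our formulas are limits and do not give the capacity at fixed $d$. We have not evaluated $\eta$ for general helpers. For the choice $D=d$ made in [1], we prove only the upper bounds of Theorem 3, because our code needs room for labels.

---

# Supplementary information

## I. Preliminaries

### A. Notation and known facts

We write $[\psi]=|\psi\rangle\langle\psi|$, $\pi_d$ for the maximally mixed state and $\Phi_d$ for the maximally entangled state. The fidelity of pure states is their squared overlap. The coherent information is $\Delta=S(\text{output})-S(\text{environment})$. We also use

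$$\varphi(a,u)=a\log\frac{a+u}{a}+u\log\frac{a+u}{u}.$$

Three known facts are needed.

1. Forward classical communication does not increase $\mathcal Q$ [15], and $\mathcal Q$ is continuous in diamond norm at fixed output dimension [16]. So $\mathcal K\succeq\mathcal L$ implies $\mathcal Q_{\mathcal K}\ge\mathcal Q_{\mathcal L}$.

2. Relative entropy has the representation [17]
$$D(\rho\|\sigma)=\log e\int_1^\infty\Big(\frac{\operatorname{tr}(\rho-t\sigma)_+}{t}+\frac{\operatorname{tr}(\sigma-t\rho)_+}{t^2}\Big)dt.$$

3. Suppose a pure state on $RBE$ has $RE$ marginal at most $\mu\,1_R\otimes\sigma_E$ for some state $\sigma_E$. Then a protocol with one-way communication from $R$ to $B$ produces $\Phi_\ell$, with an error that tends to zero with $\mu\ell$, uniformly in all dimensions. This is one-shot decoupling [18] followed by Uhlmann's theorem.

### B. Simulation and fidelity

Let $\mathcal A_{\lambda,D}$ be the damping channel that fixes a vacuum state and acts on $v\in\mathbb C^D$ by

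$$|v\rangle\mapsto\sqrt{1-\lambda}\,|v\rangle|\mathrm{vac}\rangle+\sqrt\lambda\,|\mathrm{vac}\rangle|v\rangle.$$

Familiar encodings (compare [10,12]) give, for $D\ge2$,

$$\mathcal E_{\lambda,2}\succeq\mathcal A_{\lambda,1}\succeq\mathcal A_{\lambda,D}\succeq\mathcal E_{\lambda,D}\succeq\mathcal E_{\lambda,2}.\tag{S1}$$

For the first step, encode a qubit into $|0^n\rangle$ and the $n$-qubit W state. If $k$ qubits arrive, Bob obtains $\mathcal A_{1-k/n,1}$, and $k/n\to1-\lambda$. For the second, restrict $\mathcal A_{\lambda,1}^{\otimes D}$ to at most one excitation. The last two steps also restrict the input.

A *$\mathcal K$-state* is any state $(\mathrm{id}_R\otimes\mathcal K^{\otimes n})(\rho)$, with $n$ arbitrary. Let $F_\ell(\mathcal K)$ be the supremum of the fidelity with $\Phi_\ell$, over $\mathcal K$-states with $\dim R=\ell$ and over Bob's decoders.

Conditioning on an outcome of an operation on $R$ leaves a $\mathcal K$-state. Hence $F_\ell$ also bounds all one-way protocols, and it is monotone under $\succeq$. We claim that

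$$\eta(\mathcal K)=\lim_{\ell\to\infty}F_\ell(\mathcal K).\tag{S2}$$

Equation (S1) gives $F_\ell\ge\eta$. Conversely, let $0\le q<\limsup F_\ell$. For arbitrarily large $\ell$, twirling and teleportation give the channel $\rho\mapsto a\rho+(1-a)\pi_\ell$ with $a\ge q$. Use only a qubit subspace, and declare an erasure when the output lies outside it. The result is within $O(1/\ell)$ of $\mathcal E_{1-a,2}$. Thus $\eta\ge q$.

### C. From relative entropy to a test

Let $\rho\le\mu\sigma$ be states and let $L\ge1$. The projector $\Lambda$ onto the positive part of $\rho-L\sigma$ satisfies

$$\operatorname{tr}\Lambda\sigma\le\frac1L,\qquad D(\rho\|\sigma)\le\operatorname{tr}(\Lambda\rho)\log\mu+\log(eL).\tag{S3}$$

The first inequality follows from $\operatorname{tr}\Lambda(\rho-L\sigma)\ge0$. For the second, use Fact 2. The quantity $\operatorname{tr}(\rho-t\sigma)_+$ is at most $1$ for $t\le L$, at most $\operatorname{tr}\Lambda\rho$ for $t\ge L$, and zero for $t\ge\mu$. The other term contributes at most $\log e$.

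### D. Bob cannot predict a random measurement

For every $\ell$ and $\epsilon>0$ there is a $d_0$, independent of $\mathcal K$, with the following property. Take a $\mathcal K$-state on $R_1\cdots R_kB$, with $\dim R_i=d\ge d_0$. Measure the $R_i$ in independent Haar-random bases, with outcomes $Y_i$. Then, on average over the bases,

$$\mathbb E\,H(Y_1\cdots Y_k|B)\ge k\,\big(1-F_\ell(\mathcal K)-\epsilon\big)\log d.\tag{S4}$$

Given the earlier bases and outcomes, the state of $R_iB$ is a $\mathcal K$-state. By the chain rule it therefore suffices to treat $k=1$. Let $\Psi_{RBE}$ purify the state, and denote its marginals by $\rho$.

*Splitting the state.* Restrict $B$ and $E$ to the supports of their marginals. For $K>0$, put

$$T=K^{-1}\rho_B^{-1}\otimes\rho_E,\qquad\Psi_1=\frac{T}{1+T}\Psi,\qquad\Psi_2=\frac1{1+T}\Psi.$$

We show that

$$\operatorname{tr}_B[\Psi_1]\le K^{-1}1_R\otimes\rho_E,\qquad\operatorname{tr}_E[\Psi_2]\le K\,1_R\otimes\rho_B.\tag{S5}$$

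The Fourier transform of the hyperbolic secant gives

$$\Psi_1=\int T^{1/2+it}\Psi\,\frac{dt}{2\cosh\pi t},\qquad\Psi_2=\int T^{-1/2+it}\Psi\,\frac{dt}{2\cosh\pi t}.$$

The measure has total mass $1/2$. The $RE$ marginal of $\rho_B^{-1/2-it}\Psi$ is a projector, so that of $T^{1/2+it}\Psi$ is at most $K^{-1}1_R\otimes\rho_E$. Operator convexity of $\xi\mapsto[\xi]$ gives the first bound. The second is symmetric.

*The first part is distillable.* Put $g=\langle\Psi|\Psi_1\rangle$. Then $g^2\le\|\Psi_1\|^2\le g$. We claim that $g\le F_\ell+\epsilon/2$ if $K$ is large enough in terms of $\ell$ and $\epsilon$.

We may assume $g>\epsilon/2$. The normalized vector $\hat\Psi_1$ has fidelity at least $g$ with $\Psi$. By (S5), it satisfies Fact 3 with $\mu=4/(K\epsilon^2)$. Apply the resulting protocol to $\Psi$. By monotonicity of fidelity, its output has fidelity at least $g-o(1)$ with $\Phi_\ell$ as $K\to\infty$. This proves the claim, and we now fix such a $K$.

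*The second part is unpredictable.* Let $\tau=\operatorname{tr}_E[\Psi_2]$, and put

$$\sigma=\tfrac12\big(\rho_B+\tau_B/\operatorname{tr}\tau\big),\qquad\tilde\tau=\sigma^{-1/4}\tau\,\sigma^{-1/4}.$$

Since $\tau_{RB}\le2K\,1_R\otimes\sigma$ and $\tau_B\le2\sigma$, the Haar second moment gives

$$\mathbb E\operatorname{tr}\tilde\tau_{YB}^2=\frac{\operatorname{tr}\tilde\tau_{RB}^2+\operatorname{tr}\tilde\tau_B^2}{d+1}\le\frac{2K+2}{d}.$$

For each basis, apply (S3) to $\rho_{YB}\le2d\,\pi_d\otimes\sigma$, obtaining a test $\Lambda$. By Cauchy–Schwarz,

$$(\operatorname{tr}\Lambda\tau_{YB})^2\le\operatorname{tr}\big[\Lambda(1\otimes\sigma)\big]\operatorname{tr}\tilde\tau_{YB}^2\le\frac dL\operatorname{tr}\tilde\tau_{YB}^2.$$

Thus $\mathbb E\operatorname{tr}\Lambda\tau_{YB}\le\theta:=\sqrt{(2K+2)/L}$. The triangle inequality for $\Psi=\Psi_1+\Psi_2$ then gives $\mathbb E\operatorname{tr}\Lambda\rho_{YB}\le g+2\sqrt\theta+\theta$. Consequently,

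$$\log d-\mathbb E\,H(Y|B)\le\mathbb E\,D(\rho_{YB}\|\pi_d\otimes\sigma)\le(g+2\sqrt\theta+\theta)\log(2d)+\log(eL).$$

Choosing $L$ large, and then $d$ large, proves (S4).

## II. Capacity of $\mathcal M_{d+1}$ with a helper

### A. Coherent information of the joint channel

In Secs. II A and II B, the helper may have positive capacity. Consider $\mathcal M_{d+1}^{\otimes m}\otimes\mathcal K^{\otimes N}$, and let $A',B',E'$ be the input, output and environment of $\mathcal K^{\otimes N}$.

Changing the sign of $|0\rangle$ at one platypus input amounts to a unitary on Bob's output. Averaging over these signs leaves Eve's state unchanged and cannot lower Bob's entropy. As in [4], we may therefore take the input to be a mixture of states $\rho_x$ with probabilities $p_x$. Here $x\subseteq\{1,\dots,m\}$ is the set of uses whose input lies in $R$, and $\rho_x$ is a state on $R_xA'$. Let $X$ be the random set, and $X_i$ the indicator of $i\in X$.

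Eve's system $\mathsf E=R_1\cdots R_mE'$ has the state

$$\omega=\sum_xp_x\omega_x,\qquad\omega_x=\rho_x^{R_xE'}\otimes\pi_d^{\otimes x^c}.$$

Bob's states are orthogonal for different $x$, and have entropy $(m-|x|)\log d+S(B')_x$. Hence

$$\Delta=H(X|\mathsf E)+\sum_xp_x\big[S(B')_x-S(R_xE')_x\big].\tag{S6}$$

Define the *loss*

$$\Gamma_x=N\mathcal Q(\mathcal K)+S(R_xE')_x-S(B')_x,\qquad\gamma=\frac1m\sum_xp_x\Gamma_x.$$

We have $\Gamma_x\ge0$, since $S(B')-S(R_xE')$ is a coherent information of the channel that discards $R_x$ and applies $\mathcal K^{\otimes N}$. Equation (S6) becomes

$$\frac{\Delta-N\mathcal Q(\mathcal K)}m=\frac{H(X|\mathsf E)}m-\gamma.\tag{S7}$$

Now measure the shields in independent Haar-random bases, with outcomes $Y_x$. Put $J_x=S(Y_xE')_x-S(R_xE')_x$. For every choice of bases,

$$J_x\ge H(Y_x|B')-\Gamma_x,\qquad J_x\ge H(Y_x|E')-\Gamma_x.\tag{S8}$$

The first inequality uses $S(B'|Y_x)-S(E'|Y_x)\le N\mathcal Q(\mathcal K)$. The second uses $S(B')-S(E')\le N\mathcal Q(\mathcal K)$.

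### B. What the environment can detect

Define

$$w=\frac1m\sum_xp_x|x|,\qquad u=w-\frac{\mathbb E\sum_xp_xJ_x}{m\log d}.$$

We prove that, for each fixed $r\in(0,1)$,

$$\frac{H(X|\mathsf E)}m\le(1-w)\log\frac1r+u\log\frac1{1-r}+O\Big(\frac{\log\log d}{\log d}\Big).\tag{S9}$$

The implied constant depends only on $r$. In particular, it is independent of the helper, the block lengths and the input.

Let $\mathcal P_i$ dephase $R_i$ in its chosen basis, and let $\mathcal P=\mathcal P_1\cdots\mathcal P_m$. Then $S(\mathcal P\omega_x)-S(\omega_x)=J_x$. Fix bases for which $\sum_xp_xJ_x$ is at least its mean. Concavity of entropy and the bound $S(\omega)\le m+\sum_xp_xS(\omega_x)$ give

$$S(\mathcal P\omega)-S(\omega)\ge m(w-u)\log d-m.$$

On the other hand, telescoping and data processing give

$$S(\mathcal P\omega)-S(\omega)=\sum_iD(\mathcal P_{<i}\omega\|\mathcal P_{<i}\mathcal P_i\omega)\le\sum_iD(\omega\|\mathcal P_i\omega).$$

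The pinching inequality says $\omega\le d\,\mathcal P_i\omega$. Apply (S3) to each term, obtaining tests $\Lambda_i$ with

$$\frac1m\sum_i\operatorname{tr}\Lambda_i\omega\ge w-u-\frac{\log(2eL)}{\log d}.$$

Let $Z_i\in\{0,1\}$ be the outcome of $\Lambda_i$. If $i\notin x$, then $\mathcal P_i\omega_x=\omega_x$. Therefore

$$\Pr(X_i=0,Z_i=1)\le\operatorname{tr}\Lambda_i\mathcal P_i\omega\le\frac1L.$$

Combining the last two displays,

$$\frac1m\sum_i\Pr(X_i=1,Z_i=0)\le u+\frac{\log(2eL)}{\log d}+\frac1L.$$

The tests need not be jointly measurable, because

$$H(X|\mathsf E)\le\sum_iH(X_i|\mathsf E)\le\sum_iH(X_i|Z_i).$$

Bound each $H(X_i|Z_i)$ by the cross entropy of the following guess: $X_i=0$ has probability $r$ when $Z_i=0$, and probability $1/L$ when $Z_i=1$. This gives

$$H(X_i|Z_i)\le\Pr(X_i=0)\log\frac1r+\Pr(X_i=1,Z_i=0)\log\frac1{1-r}+\frac{\log L}L+\log\frac L{L-1}.$$

Averaging over $i$ and taking $L=\log d$ proves (S9).

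### C. Proof of Theorem 1

*Converse.* Write $\eta=\eta(\mathcal K)$ and fix $\eta'>\eta$. By (S2), (S4) and the first inequality in (S8), for all sufficiently large $d$,

$$u\le\eta'w+\frac{\gamma}{\log d}.$$

Choose $r=(1-r)^{\eta'}$. Then (S7) and (S9) yield

$$\frac\Delta m\le f(\eta')-\gamma\Big(1-\frac{\log\frac1{1-r}}{\log d}\Big)+o(1)\le f(\eta')+o(1).$$

The error is uniform in $m$, $N$ and the input. We may therefore regularize, take the supremum over the number of helper uses, and let $d\to\infty$. Finally, let $\eta'\downarrow\eta$.

*Achievability.* Assume $\eta>0$, as there is otherwise nothing to prove. By (S1) and Fact 1, we may use the helper $\mathcal A_{1-\eta,d}$. We adapt the input of [1]. With probability $1-w$, send $|0\rangle|\mathrm{vac}\rangle$. With probability $w$, maximally entangle $R$ with the excited levels of the helper.

Both inputs are pure, so the sum in (S6) vanishes. Eve's two states are

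$$\pi_d\otimes[\mathrm{vac}]\qquad\text{and}\qquad\eta\,\pi_d\otimes[\mathrm{vac}]+(1-\eta)\Phi_d.$$

Thus $\Delta=\varphi(1-w,\eta w)$. With $r$ as in (3), choose $w$ so that $r=(1-w)/(1-w+\eta w)$. Then

$$\Delta=(1-w)\log\frac1r+\eta w\log\frac1{1-r}=f(\eta).\qquad\blacksquare$$

## III. Qubit helpers with a qubit environment

We prove Theorem 2. Set $a=\tan^2\alpha$ and $b=\cot^2\beta$, so that $0\le a\le b\le1$ and $a<1$. The right side of (6) equals

$$p=\frac{b-a}{(1-a)(1+b)}=\frac\kappa{1+\kappa},\qquad\text{where }\kappa=\frac{b-a}{1-ab}\in[0,1].$$

### A. Upper bound

We use an operator form of Hoffman's eigenvalue bound. Related arguments with overlapping decoders appear in [11,20].

Let $U:E\to B_2E_2$ have the form (5), with angles in $[0,\pi/2]$ given by

$$\cos^2\alpha'=\frac{1-a}{1-ab},\qquad\sin^2\beta'=\frac{1-b}{1-ab}.$$

Then $\cos\alpha\sin\alpha'=\sin\alpha\sin\beta'$ and $\cos\beta\cos\alpha'=\sin\beta\cos\beta'$. These identities say that $UV$ is invariant under the swap $\mathsf S$ of $B$ and $B_2$. The Hermitian operator $T=U^\dagger\mathsf SU$ on $BE$ therefore satisfies $TV=V$.

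This operator preserves parity. Its even and odd blocks have traces

$$\cos^2\alpha'+\cos^2\beta'=1+\kappa,\qquad\sin^2\alpha'+\sin^2\beta'=1-\kappa.$$

Each block has an eigenvalue $1$, so the spectrum is $\{1,1,\kappa,-\kappa\}$. For any unit vector $\Psi=V^{\otimes n}\psi$, where $\psi$ includes Alice's reference, it follows that

$$T^{\otimes n}\ge(1+\kappa)[\Psi]-\kappa.$$

Let $\Pi$ be the test for $\Phi_\ell$ pulled back through Bob's decoder, and put $F=\langle\Psi|\Pi|\Psi\rangle$. Two maximally entangled projectors that share their reference have a product of norm $1/\ell$. Dilating the decoders on $B^n$ and $B_2^n$ therefore gives $\|\Pi T^{\otimes n}\Pi\|\le1/\ell$.

Evaluate the preceding operator inequality on $\Pi\Psi$, whose squared norm is at most $F$. We obtain

$$(1+\kappa)F^2-\kappa F\le1/\ell.$$

Pure inputs suffice for $F_\ell$, so (S2) gives $\eta\le p$.

### B. Lower bound

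Assume $a<b$. We place one excitation on a squeezed Dicke background, in the spirit of the Gaussian limits of [12]. Define

$$O=|0\rangle\langle1|+\sqrt{ab}\,|1\rangle\langle0|,\qquad A=a_1|0\rangle\langle1|+a_2|1\rangle\langle0|,$$

with $a_1=\cos\beta/\cos\alpha$ and $a_2=\sin\alpha/\sin\beta$. When $O$ acts on Bob's qubit, direct calculation gives

$$OV=VA,\qquad a_1^2-a_2^2=\frac{(b-a)(1-ab)}{(1+a)(1+b)}>0.$$

Let $\hat O$ and $\hat A$ be the sums of these operators over an even number $n$ of sites. In terms of Dicke states, $\hat A$ annihilates the unit vector

$$\phi\propto\sum_{j=0}^{n/2}\Big(-\frac{a_2}{a_1}\Big)^j\binom{n/2}{j}\binom n{2j}^{-1/2}|D_{2j}\rangle.$$

Since $\binom{n/2}j^2\le\binom n{2j}$, its mean excitation number is bounded in $n$. Its one-site marginal thus tends to $[0]$.

Put $\Omega=V^{\otimes n}\phi$, so that $\hat O\Omega=0$. Let $\Xi$ be the normalization of $\hat O^\dagger\Omega$. Then

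$$q_n:=\|(V^\dagger)^{\otimes n}\Xi\|^2=\frac{\langle[\hat A,\hat A^\dagger]\rangle_\phi}{\langle[\hat O,\hat O^\dagger]\rangle_\Omega}\longrightarrow\frac{a_1^2-a_2^2}{(1-ab)\cos2\alpha}=p.$$

Fix a large $n$. The unit vector $\phi'=(V^\dagger)^{\otimes n}\Xi/\sqrt{q_n}$ is orthogonal to $\phi$. Also, $\operatorname{tr}_B|\Xi\rangle\langle\Omega|=0$, and $\Xi_E\le C\,\Omega_E$ for some finite $C$.

Take $\ell$ groups of $t$ blocks, each block consisting of $n$ uses. Encode $|j\rangle$ by putting $\phi'$ in a uniform superposition of the blocks of group $j$, with $\phi$ everywhere else. Apply this encoding to half of $\Phi_\ell$.

The dilated output has fidelity $q_n$ with the state $\xi$ built in the same way from $\Xi$ and $\Omega$. All cross terms vanish in the reference–environment marginal of $\xi$. Its $j$th diagonal block is an average of product states that differ from $\Omega_E^{\otimes\ell t}$ in one position. By the convex split lemma [19], such averages converge in trace norm to $\Omega_E^{\otimes\ell t}$ as $t\to\infty$.

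Uhlmann's theorem now gives a decoder that takes $\xi$ arbitrarily close to $\Phi_\ell$. Applying it to the actual output shows that $F_\ell\ge q_n$ for every $\ell$. Hence $\eta\ge p$. $\blacksquare$

## IV. Super-additivity with one erasure channel

### A. A code with labelled shields

Fix $m$ and $k\le m$, and take $d$ large enough that $D'=\lfloor D/(2md)\rfloor\ge1$. Each erasure input can then hold a *particle*, consisting of a label in $\{1,\dots,2m\}$, a $d$-dimensional register and a $D'$-dimensional register.

Choose $x$ uniformly among the $k$-subsets of $\{1,\dots,m\}$. Prepare $m$ particles with the distinct labels

$$x\cup\{m+1,\dots,2m-k\}.$$

For $i\in x$, maximally entangle the $d$-dimensional register of particle $i$ with $R_i$. Put all remaining registers in fixed pure states in case (a), and in maximally mixed states in case (b). Place the particles in the $m$ erasure inputs in a uniform coherent superposition of all $m!$ orders. This placement is an isometry because the labels are distinct.

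Let $s$ be the set of erased positions, and let $\mathcal L$ be the set of labels that Eve receives. Given $s$ and $\mathcal L$, the superposition factors into the corresponding placements on Bob's and Eve's positions. For fixed $x$, either party's labels determine $\mathcal L$, so both marginals are block diagonal in $(s,\mathcal L)$. Each label belongs to $\mathcal L$ independently with probability $\lambda$.

The entropy of $(s,\mathcal L)$ cancels in $S(B')_x-S(R_xE')_x$. So do the entropies of the shields. The difference is therefore zero in case (a), and in case (b) it equals

$$(1-2\lambda)\big[(m-k)\log d+m\log D'\big]\ge m\,\mathcal Q(\mathcal E_{\lambda,D})-(1-2\lambda)\big[k\log d+m\log(4m)\big].$$

Given $(s,\mathcal L)$, Eve's state does not depend on $x$. Indeed, every $R_i$ with $i\notin\mathcal L$ is maximally mixed and independent of her other systems, whether or not $i\in x$. Moreover, $x$ is then uniform among the $k$-sets containing $\mathcal L\cap\{1,\dots,m\}$. Thus

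$$H(X|\mathsf E)\ge\mathbb E\log\binom{m-j}{k-j},\qquad j\sim\mathrm{Binomial}(k,\lambda).$$

Insert these bounds into (S6). Let $d\to\infty$ first, and then $m\to\infty$ with $k/m\to w$.

In case (a) we obtain $\liminf\mathcal G\ge\varphi(1-w,(1-\lambda)w)$. The choice of $w$ in Sec. II C makes this $f(1-\lambda)$.

In case (b) with $c<\infty$, we have $\lambda\to1/2$ and obtain

$$\liminf\mathcal G\ge\varphi(1-w,w/2)-cw.$$

Let $r_c\in(0,1)$ solve

$$r_c^2=4^c(1-r_c).\tag{S10}$$

Choose $w$ so that $r_c=(1-w)/(1-w/2)$. The lower bound becomes $\log(1/r_c)$, which is the right side of (7). For $c=\infty$, the required bound is just $\mathcal G\ge0$.

### B. Converse

In case (a), (S1) gives

$$\mathcal Q(\mathcal M_{d+1}\otimes\mathcal E_{\lambda,D})\le\mathcal Q_{\mathcal E_{\lambda,2}}(\mathcal M_{d+1})$$

for every $D$. Theorem 2 with $\alpha=0$, together with (S1), gives $\eta(\mathcal E_{\lambda,2})=1-\lambda$. (The endpoint $\lambda=1$ is a constant channel.) Theorem 1 completes this case.

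For case (b), use Sec. II with $\mathcal K=\mathcal E_{\lambda,D}$. By (S7) we may assume $\gamma\le1$. Put $u'=u-2/\log d$. We derive two constraints on $u'$.

*First constraint.* The system $E'$ is the output of copies of $\mathcal E_{1-\lambda,D}$. This channel is simulated by $\mathcal E_{1/2,2}$, whose residual transmissivity is $1/2$. By (S2), (S4) and the second inequality in (S8), for each $\epsilon>0$ and all large $d$,

$$u'\le(\tfrac12+\epsilon)\,w.\tag{S11}$$

*Second constraint.* Fix $x$ and the bases, and let $C$ purify $\rho_x$. Given $Y_x$, the state on $CB'E'$ is pure. Strong subadditivity therefore gives

$$S(R_xE')-S(B')=S(C|B')\ge S(C|B'Y_x)=S(E'|Y_x)-S(B'|Y_x).$$

Let $s$ contain each of the $N$ erasure inputs independently with probability $t$, and define

$$\chi(t)=\mathbb E_s\big[\,|s|\log D-S(A'_s|Y_x)\big].$$

The preceding inequality says $\Gamma_x\ge\chi(1-\lambda)-\chi(\lambda)$, since the entropies of the erasure flags cancel.

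We have $\chi(0)=0$. The function $\chi$ is also convex, because its second derivative is a sum of averaged conditional mutual informations. Hence $\lambda\chi(1-\lambda)\ge(1-\lambda)\chi(\lambda)$. Since $I(Y_x:E')\le\chi(\lambda)$ and $\lambda\le1/2$, we conclude that

$$\Gamma_x\ge2(1-2\lambda)\,I(Y_x:E').\tag{S12}$$

A Haar-random measurement on any $d$-dimensional state has mean collision probability at most $2/d$. The chain rule thus gives $\mathbb E\,H(Y_x)\ge|x|(\log d-1)$. With the second inequality in (S8), this yields

$$u'\le\frac{\mathbb E\sum_xp_xI(Y_x:E')}{m\log d}.$$

Fix a finite $c'$ with $0\le c'<c$, or take $c'=0$ if $c=0$. For all large $d$, (S12) now implies

$$\gamma\ge2c'u'.\tag{S13}$$

*Conclusion.* Use $r=r_{c'}$ in (S9). Equation (S10) says that $\log\frac1{1-r}-2c'=2\log\frac1r$. Combining (S7), (S9), (S13) and (S11),

$$\frac{\Delta-N\mathcal Q(\mathcal E_{\lambda,D})}m\le(1-w+2u')\log\frac1r+o(1)\le(1+2\epsilon)\log\frac1r+o(1).$$

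The error is uniform in $m$, $N$, $D$ and the input. Set $N=m$ and regularize. Letting $d\to\infty$, then $\epsilon\downarrow0$ and $c'\uparrow c$, proves the upper bound in (7). $\blacksquare$
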